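# Explicit Port-Hamiltonian Models of Multi-Bond Graphs under Arbitrary Modulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generation of an explicit port-Hamiltonian model from a multi-bond graph rests on a rank condition, which depends on the functions that modulate the transformers and gyrators. We determine the bond graphs for which the condition holds whatever these functions are. The modulated ratios range independently over the invertible $N\times N$ matrices, the unmodulated ratios are scalar, and the resistors are linear and positive definite. For single bonds, detecting a bad modulation is complete for the existential theory of the reals. For every bond dimension $N\ge2$, in contrast, a polynomial-time test is necessary and sufficient, provided that no unmodulated loop contains an odd number of gyrators. Without this proviso, one unmodulated gyrator restores the hardness. If a bond graph with $m\ge1$ modulated two-ports has a bad modulation in some dimension, then it has one in a dimension $N$ with $N(N-1)/2\le m-1$. This bound is sharp.

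## 1 Introduction

**Motivation:** Pfeifer et al. [1] generate explicit port-Hamiltonian systems (PHSs) from bond graphs whose bonds carry vectors in $\mathbb R^N$. Their transformers and gyrators may be modulated by the state, subject only to the ratios being invertible. The method requires a rank condition to hold at every state. This has to be verified again whenever a modulation changes, and it cannot be verified directly if a modulation is unknown.

We therefore ask which bond graphs have an explicit PHS for *every* modulation. The same diagram can be read with scalar, planar or spatial bonds, so we also ask how the answer depends on $N$.

**Related literature:** State-space and port-Hamiltonian formulations of bond graphs are derived in [1–4], and [5] treats dependent storages. Solvability of junction structures with loops and given ratios is studied in [6]. Guiver [7] gives necessary and sufficient rank conditions for an explicit port-Hamiltonian realisation of networks with transformers, and points out that the ranks can change with the ratios. Kirchhoff [8] shows that interconnecting non-constant Dirac structures can destroy the regularity of the interior variables. Matroid methods [9,10] decide solvability for *generic* parameters. This does not settle our question, as a modulation can pass through the exceptional values.

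Properties that hold for *all* non-zero parameters are the subject of strong structural controllability [11,12]. Our first reduction rule adapts the zero-forcing arguments used there. Those arguments concern independent scalar entries, whereas the ratio of a two-port is a matrix that enters twice, once transposed. Non-singularity under sign or interval constraints leads to NP-hard problems [13,14].

Our second rule is a facial reduction step [15]. Its weights resemble the scalings for the structured singular value [16], which become exact after infinite ampliation [17]. We also use the partial dualisation behind the notion of an essential gyrator [18], the idea of semidefinite rank reduction [19,20], and the encoding of polynomial equations by rank constraints [21].

**Contributions:** Under the assumptions of Section 2, we obtain (i) a necessary and sufficient condition for an explicit PHS to exist for all modulations and all $N$; (ii) an exact polynomial-time test for each $N\ge2$, if no unmodulated loop contains an odd number of gyrators; (iii) a sharp bound on the first dimension in which a bond graph can fail; and (iv) hardness results outside the scope of (ii). We know of no earlier results of these kinds for bond graphs.

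**Paper organisation:** Section 2 formalises the question. The answer is stated in Section 3 and proved in Section 4. Section 5 turns the test into an algorithm, Section 6 gives an example, and Section 7 concludes. Appendix A states the known results that we use.

**Notation:** The unit vectors of $\mathbb R^N$ are $\varepsilon_1,\dots,\varepsilon_N$. For symmetric $X$, we write $X\succ0$ and $X\succeq0$ for positive definiteness and semi-definiteness. For a subspace $\mathcal K$, the set of matrices with $N$ columns, all in $\mathcal K$, is $\mathcal K^N$. Cycles in a graph disregard the orientation of the edges.

## 2 Problem definition

We use the bond graphs of [1]. These are connected directed graphs whose edges, the bonds $j\in\mathbb B$, carry a flow $f_j\in\mathbb R^N$ and an effort $e_j\in\mathbb R^N$. The *exterior* elements are storages (C) and resistors (R), each with one incoming bond, and sources (Sf, Se), each with one outgoing bond. Each is attached to an *interior* element, which is a junction or a two-port.

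At a 0-junction, all efforts agree, and the incoming and outgoing flows have equal sums. At a 1-junction the roles of flows and efforts are exchanged. A two-port has an incoming bond $j$, an outgoing bond $k$ and a ratio $W$. Its equations are

$$a=Wb,\qquad c=W^\top d, \tag{1}$$

where $(a,b,c,d)=(f_j,f_k,e_k,e_j)$ for a transformer (TF) and $(a,b,c,d)=(e_j,f_k,e_k,f_j)$ for a gyrator (GY).

**Assumption 2.1.** Each two-port is either *fixed*, with ratio $\rho I_N$ for a given real $\rho\ne0$, or *modulated*. The ratios $W_1,\dots,W_m$ of the modulated two-ports range independently over the invertible $N\times N$ matrices.

**Assumption 2.2.** Each resistor obeys $f=De$ with $D=D^\top\succ0$.

A *pattern* $\mathcal G$ consists of the graph, the types of its elements and the numbers $\rho$. It defines a bond graph in every dimension $N$. Let $\Theta_N$ be the set of all choices $\theta$ of the modulated ratios and the resistor matrices. A *modulation* is a smooth map $x\mapsto\theta(x)$ from the state space to $\Theta_N$.

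Inputs and outputs are assigned as in [1]:

$$w=(e_{\rm C},f_{\rm Sf},e_{\rm Se}),\qquad v=(-f_{\rm C},e_{\rm Sf},f_{\rm Se}).$$

The equations of the interior elements imply the power balance

$$w^\top v=e_{\rm R}^\top f_{\rm R}. \tag{2}$$

**Definition 2.3.** The pattern is *explicit* at $\theta$ if, for every $w$, the equations of the interior elements and the resistors are solvable and determine $v$. It is *regular* at $\theta$ if they moreover determine all bond variables.

If $\mathcal G$ is explicit at $\theta$, then $v=T(\theta)w$, and $T+T^\top\succeq0$ by (2). Insert the storage relations $f_{\rm C}=\dot x$ and $e_{\rm C}=\nabla H(x)$, and split $T(\theta(x))$ into its skew-symmetric and symmetric parts. This gives the explicit PHS

$$\begin{pmatrix}-\dot x\\ y\end{pmatrix}=\left[\begin{pmatrix}-J&-G\\ G^\top&M\end{pmatrix}+\begin{pmatrix}R&P\\ P^\top&S\end{pmatrix}\right]\begin{pmatrix}\nabla H\\ u\end{pmatrix} \tag{3}$$

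with $u=(f_{\rm Sf},e_{\rm Se})$ and $y=(e_{\rm Sf},f_{\rm Se})$. As in [1], all storage states are retained and no constraint is differentiated.

We treat the two properties together, so fix one of them. The *target variables* are the outputs in the case of explicitness, and all bond variables in the case of regularity. We say that $\mathcal G$ *fails in dimension $N$* if it lacks the chosen property at some $\theta\in\Theta_N$. Since constant modulations are allowed, this means that the property is lost at some state for some modulation.

**Problem 2.4.** In which dimensions does a given pattern fail, and how hard is this to decide?

## 3 Main theoretical result

Our answer is expressed through a subspace that depends neither on $N$ nor on $\theta$. Let $\mathcal K\subseteq\mathbb R^{2|\mathbb B|}$ be the solution space, for $N=1$, of the equations of the junctions and the fixed two-ports, together with

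$$w=0,\qquad e_{\rm R}=0,\qquad f_{\rm R}=0. \tag{4}$$

The equations of the modulated two-ports are left out. For the $i$th modulated two-port, we call $a_i,b_i$ *partners*, and likewise $c_i,d_i$. The power that it absorbs is the quadratic form

$$\pi_i=d_i^\top a_i-c_i^\top b_i .$$

Starting from $\mathcal K'=\mathcal K$, we shrink $\mathcal K'$ by two rules.

- **Rule 1.** If a variable vanishes identically on $\mathcal K'$ and a partner of it does not, set that partner to zero.
- **Rule 2.** If a real linear combination $\sum_i\lambda_i\pi_i$ is positive semi-definite and non-zero on $\mathcal K'$, replace $\mathcal K'$ by the subspace on which it vanishes.

Each step lowers $\dim\mathcal K'$. To *exhaust* a set of rules is to apply them, in any order, until none applies. An *odd loop* is a cycle of $\mathcal G$ that contains no modulated two-port and an odd number of gyrators.

**Theorem 3.1.** *Let $\mathcal G$ be a pattern with $m\ge1$ modulated two-ports, under Assumptions 2.1 and 2.2. The following statements hold for explicitness and for regularity.*

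*(i) There is a critical dimension $\nu\in\{1,2,\dots,\infty\}$ such that $\mathcal G$ fails in dimension $N$ if and only if $N\ge\nu$. We have $\nu=\infty$ if and only if all target variables vanish once Rules 1 and 2 are exhausted. For $N\ge3$, prescribing the signs of the determinants $\det W_i$ does not change whether $\mathcal G$ fails.*

*(ii) Suppose that $\mathcal G$ has no odd loop. Then $\nu\in\{1,2,\infty\}$, and $\nu=\infty$ if and only if all target variables vanish once Rule 1 alone is exhausted. For rational fixed ratios, failure in any dimension $N\ge2$ is thus decidable in polynomial time. If every cycle contains an even number of gyrators, fixed and modulated counted together, then $\nu\ne2$.*

*(iii) If $\nu$ is finite, then*

$$\tfrac12\nu(\nu-1)\le m-1. \tag{5}$$

*For every positive integer $\nu$, some pattern attains equality.*

*(iv) For patterns with rational fixed ratios, deciding failure in dimension $N$ is $\exists\mathbb R$-complete in each of the following cases:*

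- *(a) $N=1$ and there is no fixed gyrator, with or without the restriction $W_i>0$;*
- *(b) $N=2$, there is no fixed gyrator, and the ratios are restricted to $\det W_i>0$;*
- *(c) $N\ge2$ is any constant and there is exactly one fixed gyrator.*

*Deciding whether $\nu<\infty$ is equivalent to semidefinite feasibility under polynomial-time Turing reductions.*

Parts (ii) and (iv)(a) show that, without odd loops, multi-bond graphs are easier to test than single-bond graphs. The reason is that a planar bond can carry a non-zero flow and a non-zero effort without carrying power. A scalar bond cannot. The hypothesis of (ii) permits the unit gyrators that turn storages into inertias, since these lie on no cycle.

By (iii), a pattern that does not fail in some dimension $N$ with $N(N+1)/2\ge m$ never fails. On the other hand, there is a pattern with four modulated two-ports that is regular for all planar modulations and is not even explicit for some spatial one.

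**Remark 3.2.** Explicitness at $\theta$ is equivalent to the rank condition in part (ii) of the main theorem of [1]; see Lemma 4.1. That condition does not involve the resistor matrices. Theorem 3.1 therefore also tells us when it holds for all ratios if the resistors are only semi-definite.

**Remark 3.3.** If $\mathcal G$ is regular on all of $\Theta_N$, then the matrices in (3) are smooth for every modulation, again by Lemma 4.1. Explicitness alone does not ensure this. For $N=1$, attach a storage, a resistor and both bonds of a modulated transformer to one 1-junction. Then $\dot x=0$ where $W\neq1$, and $\dot x=-D\nabla H$ where $W=1$.

## 4 Proof of Theorem 3.1

Sections 4.1 to 4.4 prove parts (i) to (iv), in this order.

### 4.1 Idle solutions and weighted power balances

We first reduce both properties to a homogeneous problem and then eliminate the ratios from it. An *idle solution* is a solution of the equations of all interior elements that satisfies (4). The first lemma is a standard passivity argument; compare [1,7].

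**Lemma 4.1.** *The pattern is explicit at $\theta$ if and only if every idle solution has $v=0$, and this is equivalent to the rank condition of [1]. It is regular at $\theta$ if and only if zero is the only idle solution. In that case $T$ is smooth near $\theta$.*

*Proof.* By (2) and Assumption 2.2, the solutions with $w=0$ are exactly the idle solutions. Once $w$ is prescribed, every element imposes $N$ equations per incident bond. Thus there are $2N|\mathbb B|$ linear equations in as many unknowns, with coefficients affine in $\theta$. This proves the claim on regularity, and Cramer's rule gives smoothness.

An idle solution with $v\ne0$ contradicts explicitness. If there is none, then $v$ is unique, and it remains to prove solvability. Let $\mathcal D$ be the Dirac structure of the interior elements, in the variables $(v,w,f_{\rm R},e_{\rm R})$; see Fact A.1. Let $\mathcal R=\{f_{\rm R}=De_{\rm R}\}$, where $D$ collects the resistor matrices. With respect to the form in Fact A.1, the space $\mathcal R^\perp$ consists of the vectors $(0,0,-De,e)$.

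Suppose that $v'$ is orthogonal to all $w$ for which a solution exists. Then

$$(v',0,0,0)\in(\mathcal D\cap\mathcal R)^\perp=\mathcal D+\mathcal R^\perp .$$

Hence $(v',0,-De,e)\in\mathcal D$ for some $e$, and (2) gives $e=0$. So $v'$ is the output of an idle solution, and $v'=0$. Thus every $w$ admits a solution.

Finally, in the kernel representation of [1], $(v,0,0,0)\in\mathcal D$ reads $(F_{\rm C}\ E_{\rm Sf}\ F_{\rm Se})\,v=0$. The rank condition says that this matrix has full column rank. ∎

**Lemma 4.2.** *Let $a,b,c,d\in\mathbb R^N$. An invertible $W$ satisfying (1) exists if and only if*

$$d^\top a=c^\top b,\qquad a=0\Leftrightarrow b=0,\qquad c=0\Leftrightarrow d=0. \tag{6}$$

*If $N\ge3$, or if $N=2$ and $d^\top a\ne0$, then the sign of $\det W$ can be prescribed.*

*Proof.* Necessity is clear. If one of the two pairs vanishes, then at most one non-zero vector has to be mapped to another. This is always possible, and with either sign if $N\ge2$.

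Now let all four vectors be non-zero, and put $s=c^\top b$. If $s\ne0$, let $B$ have first column $b$, followed by a basis of $c^\perp$. If $s=0$, let the first column be $b$, let the second column $b'$ satisfy $c^\top b'=1$, and let the other columns extend $b$ to a basis of $c^\perp$. Then $B$ is invertible, and $B^\top c$ equals $s\varepsilon_1$ or $\varepsilon_2$, respectively.

Construct $A$ from $(a,d)$ in the same way. Then $W=AB^{-1}$ satisfies (1). In the cases named in the lemma, we may negate the last column of $A$. ∎

Collect the bond variables as the rows of a matrix $Z\in\mathbb R^{2|\mathbb B|\times N}$, and write $\ell(Z)\in\mathbb R^N$ for the value of the variable $\ell$. The equations defining $\mathcal K$ act on each component separately, so in dimension $N$ they say that $Z\in\mathcal K^N$. Moreover, $\pi_i(Z)$ is the sum of the values of $\pi_i$ on the columns of $Z$.

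Call $Z\in\mathcal K^N$ *admissible* if all $\pi_i(Z)$ are zero and any two partners are both zero or both non-zero. A *witness* is an admissible $Z$ with a non-zero target variable. As the ratios are independent, the two lemmas give the following.

**Corollary 4.3.** *A matrix $Z$ is an idle solution for some $\theta$ if and only if it is admissible. The pattern fails in dimension $N$ if and only if it has a witness with $N$ columns.*

*Proof of part (i).* Appending a zero column to a witness gives a witness, so $\nu$ exists. The claim on signs follows from Lemma 4.2.

Both rules keep the columns of every admissible $Z$ inside $\mathcal K'$. For Rule 1 this follows from the condition on partners. For Rule 2, the values of $\sum_i\lambda_i\pi_i$ on the columns are non-negative and sum to zero. Hence there is no witness if the target variables vanish on the final space $\mathcal K_*$.

Suppose instead that some target variable does not vanish on $\mathcal K_*$. Let the columns of $B$ be a basis of $\mathcal K_*$, and let $Q_i$ be the symmetric matrix of $\pi_i$ in this basis. Since Rule 2 does not apply, Fact A.2 yields an invertible $L$ with $\operatorname{tr}(Q_iLL^\top)=0$ for all $i$. Then $Z=BL$ satisfies $\pi_i(Z)=0$. Its columns span $\mathcal K_*$, so a variable is zero at $Z$ exactly when it vanishes on $\mathcal K_*$. Since Rule 1 does not apply, $Z$ is a witness. ∎

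### 4.2 Patterns without odd loops

The absence of odd loops separates the equations of $\mathcal K$ into two independent groups.

**Lemma 4.4.** *If $\mathcal G$ has no odd loop, the bond variables can be divided into two kinds such that every bond has one variable of each kind, and every defining equation of $\mathcal K$ involves only one kind. If every cycle contains an even number of gyrators, then partners can moreover be made to be of the same kind.*

*Proof.* Replace each modulated two-port by two leaves, one for each of its bonds. Mark the outgoing bond of each fixed gyrator. A gyrator has degree two, so every cycle contains an even number of marked bonds. Hence the vertices have a black and white colouring in which exactly the marked bonds join different colours.

Give each bond the colour of its head. All bonds at a junction or fixed transformer now have the same colour, while the two bonds at a fixed gyrator have different colours. Let the flows of black bonds and the efforts of white bonds be of the first kind, and all other variables of the second kind. The first claim follows from the element equations. For the second claim, leave the modulated two-ports in place and mark the outgoing bonds of all gyrators. ∎

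*Proof of part (ii).* Let $\mathcal K_*$ result from exhausting Rule 1. If the target variables vanish on it, then $\nu=\infty$, as in Section 4.1. Suppose that they do not.

Rule 1 only sets single variables to zero. By Lemma 4.4, we therefore have $\mathcal K_*=\mathcal K_1\oplus\mathcal K_2$, where $\mathcal K_p$ is supported on the variables of the $p$th kind. Choose $z_p\in\mathcal K_p$ such that every variable that does not vanish identically on $\mathcal K_p$ is non-zero at $z_p$. This excludes only finitely many proper subspaces. Put

$$Z=(z_1\ \ z_2). \tag{7}$$

On every bond, one variable is a multiple of $\varepsilon_1$ and the other is a multiple of $\varepsilon_2$. Thus no bond carries power, and all $\pi_i(Z)$ are zero. A variable is zero at $Z$ exactly when it vanishes on $\mathcal K_*$. Since Rule 1 does not apply, $Z$ is a witness, and $\nu\le2$.

If partners are always of the same kind, then $z_1$ and $z_2$ are each admissible. One of them is a witness, so $\nu=1$.

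Rule 1 is applied at most $2|\mathbb B|$ times. Each step needs only Gaussian elimination on the equations of $\mathcal K$ with some variables set to zero. ∎

### 4.3 The bound on the critical dimension

To shorten a witness, we lower the rank of a Gram matrix. The usual rank reduction [19,20] may turn a non-zero vector into zero and thereby violate (6). Fixing the length of each vector prevents this, but costs one equation per vector. The next lemma protects any finite number of vectors at once.

**Lemma 4.5.** *Let $\mathcal L$ be a space of symmetric $r\times r$ matrices with $I_r\in\mathcal L$ and $\dim\mathcal L>r$. Let $h_1,\dots,h_q\in\mathbb R^r$ be non-zero. Then $\mathcal L$ contains a singular $X\succeq0$ with $Xh_s\ne0$ for all $s$.*

*Proof.* Suppose not. For each $X\in\mathcal L$, the matrix $X-\lambda_{\min}(X)I_r$ then annihilates some $h_s$. Let $\mathcal L_s$ be the subspace of those $X\in\mathcal L$ that have $h_s$ as an eigenvector, and let $\mathbb S=\{s:\mathcal L_s=\mathcal L\}$. For $s\in\mathbb S$, the eigenvalue $\lambda_s(X)$ belonging to $h_s$ is linear in $X$.

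The complement of $\bigcup_{s\notin\mathbb S}\mathcal L_s$ is dense in $\mathcal L$. Hence $\mathbb S$ is non-empty, and

$$\lambda_{\min}(X)=\min_{s\in\mathbb S}\lambda_s(X)$$

holds on this complement. By continuity it holds on all of $\mathcal L$.

If $\lambda_s$ and $\lambda_{s'}$ are different functionals, then $h_s\perp h_{s'}$. So there are at most $r$ different functionals, and some non-zero $X\in\mathcal L$ is annihilated by all of them. Then $\lambda_{\min}(X)=\lambda_{\min}(-X)=0$, which forces $X=0$, a contradiction. ∎

*Proof of (5).* Let $Z$ be a witness with $r=\nu$ columns. For any matrix $L$ with $r$ rows, the columns of $ZL$ lie in $\mathcal K$, and $\ell(ZL)=L^\top\ell(Z)$. With $X=LL^\top$ we get

$$\pi_i(ZL)=d_i(Z)^\top Xa_i(Z)-c_i(Z)^\top Xb_i(Z). \tag{8}$$

The powers absorbed by all elements sum to zero, and on $\mathcal K$ only the modulated two-ports can absorb power. Thus $\sum_i\pi_i=0$ on $\mathcal K$. The $m$ linear functionals of $X$ in (8) therefore sum to zero for $X\succeq0$, and hence for all symmetric $X$. Their common kernel $\mathcal L$ contains $I_r$, and

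$$\dim\mathcal L\ge\tfrac12r(r+1)-(m-1).$$

If (5) is violated, then $\dim\mathcal L>r$. Apply Lemma 4.5 to the non-zero vectors $\ell(Z)$, and factor the resulting matrix as $X=LL^\top$, where $L$ has fewer than $r$ columns. The same variables are non-zero at $ZL$ as at $Z$. So $ZL$ is a shorter witness, a contradiction. ∎

For sharpness, and again in Section 4.4, we need patterns with prescribed idle solutions. We specify a two-port as $\mathrm{TF}[(f_j,e_j),(f_k,e_k)]$ or $\mathrm{GY}[(f_j,e_j),(f_k,e_k)]$. Here the flows are rational linear forms in *flow parameters*, and the efforts are rational linear forms in separate *effort parameters*. In dimension $N$, each parameter ranges over $\mathbb R^N$.

**Lemma 4.6.** *Consider a non-empty list of two-ports specified in this way, whose total absorbed power vanishes identically in the parameters. In polynomial time, it can be completed to a pattern by adding junctions, fixed transformers, resistors and one storage, such that the following holds for all $N$ and $\theta$. On the listed bonds, the idle solutions take exactly those values of the prescribed forms that satisfy the equations of the listed two-ports. These values determine the idle solution, and its output is the sum of the listed flows.*

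*Proof.* Number the listed bonds by $s$. Put $\sigma_s=1$ if bond $s$ enters its two-port, put $\sigma_s=-1$ otherwise, and let $\Sigma=\operatorname{diag}(\sigma_s)$. Let $\Phi$ and $\Psi$ be the coefficient matrices of the prescribed flows and efforts. By assumption, $\Phi^\top\Sigma\Psi=0$. Choose a rational matrix $A$ whose columns form a basis of $\ker\Phi^\top$ and whose first $t_0$ columns span $\operatorname{im}\Sigma\Psi$.

Attach each listed bond $s$ to a new 1-junction $1_s$. For each column $t$, add a 0-junction $0_t$, with a resistor if $t>t_0$. Whenever $A_{st}\ne0$, add a fixed transformer with ratio $A_{st}$, directed from $0_t$ to $1_s$. Finally, add one 0-junction with outgoing bonds to a storage and to every $1_s$. The resulting graph is connected.

Let $\mu_t$ be the effort at $0_t$. Under (4), the last junction has effort zero, and the added equations reduce, in each component, to

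$$A^\top f=0,\qquad \Sigma e=A\mu,\qquad \mu_t=0\ \ (t>t_0),\qquad v=\sum_sf_s .$$

They are solvable exactly when $f\in\operatorname{im}\Phi$ and $e\in\operatorname{im}\Psi$. Since $A$ has independent columns, $(f,e)$ determines $\mu$ and hence all added variables. ∎

A *tie* at index $\alpha$ is the gyrator $\mathrm{GY}[(\xi_\alpha,\eta_\alpha),(\xi_\alpha,\eta_\alpha)]$, where $\xi_\alpha$ is a flow parameter and $\eta_\alpha$ an effort parameter. Its absorbed power is identically zero. A *fixed tie* has $\rho=1$ and imposes $\eta_\alpha=\xi_\alpha$.

*Proof of sharpness in part (iii).* Take parameters $\xi_\alpha,\eta_\alpha$ and a fixed tie for each $\alpha=1,\dots,r$. Put

$$\omega_{\alpha\beta}=\alpha(\alpha-\beta),\qquad \xi^{(p)}=\sum_\alpha\alpha^p\xi_\alpha,\qquad \eta^{(p)}=\sum_\alpha\alpha^p\eta_\alpha .$$

Add the $m=\frac12r(r-1)+1$ modulated transformers

$$\mathrm{TF}\big[(\xi_\beta,\omega_{\alpha\beta}\eta_\alpha),(\xi_\alpha,-\omega_{\beta\alpha}\eta_\beta)\big]\quad(\alpha<\beta),\qquad \mathrm{TF}\big[(\xi^{(1)},\eta^{(1)}),(\xi^{(0)},\eta^{(2)})\big].$$

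The first family absorbs the total power $\sum_{\alpha,\beta}\omega_{\alpha\beta}\eta_\alpha^\top\xi_\beta$, and the last transformer absorbs its negative. So Lemma 4.6 applies.

In an idle solution $\eta_\alpha=\xi_\alpha$, and the transformer $(\alpha,\beta)$ absorbs $(\alpha-\beta)^2\xi_\alpha^\top\xi_\beta$. By (6), the $\xi_\alpha$ are pairwise orthogonal and are either all zero or all non-zero. A non-zero idle solution therefore needs $N\ge r$.

Conversely, let $N=r$ and $\xi_\alpha=\eta_\alpha=\varepsilon_\alpha$. All listed variables are non-zero, and all absorbed powers vanish. The output is a positive combination of the $\varepsilon_\alpha$, so this is a witness. Hence $\nu=r$ for both properties. ∎

### 4.4 Computational complexity

All the reductions use one construction. Let $\mathcal M$ be a space of symmetric matrices, indexed by $0,\dots,n$ and given by rational equations. The effort parameters are $\eta_0,\dots,\eta_n$. The flow parameters are $\xi_0,\dots,\xi_n$ and the coordinates of a matrix $(\zeta_{\alpha\beta})\in\mathcal M$ in a rational basis. For every pair $(\alpha,\beta)$, take the modulated two-ports

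$$\mathrm{GY}\big[(\xi_\beta,\eta_\alpha),(\zeta_{\alpha\beta},\eta_0)\big],\qquad \mathrm{TF}\big[(\xi_\beta,-\eta_\alpha),(\zeta_{\alpha\beta},-\eta_0)\big]. \tag{9}$$

Their powers cancel. Add any ties, fixed or modulated, and complete the list by Lemma 4.6.

**Lemma 4.7.** *The resulting pattern has the following properties.*

1. *In a non-zero idle solution of dimension $N$, all $\xi_\alpha$ and $\eta_\alpha$ are non-zero. The matrix $Y=(\eta_\alpha^\top\xi_\beta)$ lies in $\mathcal M$ and has rank at most $N$.*
2. *Suppose that $\mathcal M$ contains an entrywise positive Gram matrix of vectors in $\mathbb R^N$. Then there is an idle solution with $v\neq0$ for some ratios with $\det W_i>0$.*

*Proof.* (1) Up to sign, the partners in (9) are $\{\eta_\alpha,\zeta_{\alpha\beta}\}$, $\{\eta_0,\xi_\beta\}$, $\{\xi_\beta,\zeta_{\alpha\beta}\}$ and $\{\eta_0,\eta_\alpha\}$. So these vectors are either all zero or all non-zero, and in the first case the idle solution is zero. The power condition in (6) gives $Y_{\alpha\beta}=\eta_0^\top\zeta_{\alpha\beta}$. Thus $Y$ is a linear combination of the $N$ components of $\zeta$, each of which lies in $\mathcal M$. The rank bound is immediate.

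(2) Let $Y$ be the Gram matrix of $\xi_0,\dots,\xi_n$. Put $\eta_\alpha=\xi_\alpha$ and $\zeta_{\alpha\beta}=Y_{\alpha\beta}\xi_0/Y_{00}$. Every tie is satisfied with ratio $I_N$. The two-ports (9) satisfy (6) with $d^\top a=\pm Y_{\alpha\beta}\ne0$. For $N\ge2$, Lemma 4.2 gives ratios of positive determinant. For $N=1$, all $\xi_\alpha$ and $\zeta_{\alpha\beta}$ have the same sign, so the ratios are positive. Every listed flow has a positive inner product with $\xi_0$, whence $v\ne0$. ∎

*Proof of part (iv).* For constant $N$, the existence of ratios and an idle solution with a non-zero target variable is an existential sentence of polynomial size. So the problems (a)–(c) lie in $\exists\mathbb R$.

*Hardness for constant $N$.* Take a system of rational equations of degree at most two (Fact A.3). Replace each unknown by the difference of two new ones. The new system, in unknowns $\tau_1,\dots,\tau_k$, has a positive solution if it has a real one.

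Put $n=k+N-1$. Define $\mathcal M$ by two sets of linear equations on symmetric $Y$. The first arises from the system by replacing the monomials $1,\tau_\alpha,\tau_\alpha\tau_\beta$ with $Y_{00},Y_{0\alpha},Y_{\alpha\beta}$. The second is

$$Y_{\alpha\beta}=Y_{\alpha0}\quad(0\le\alpha\le k<\beta),\qquad Y_{\beta\beta'}=(1+\delta_{\beta\beta'})Y_{00}\quad(\beta,\beta'>k). \tag{10}$$

Use no tie in case (a), a modulated tie at index 0 in case (b), and a fixed tie at index 0 in case (c).

Let $\tau$ be a positive solution. The vectors

$$\varepsilon_1,\quad \tau_1\varepsilon_1,\dots,\tau_k\varepsilon_1,\quad \varepsilon_1+\varepsilon_2,\dots,\varepsilon_1+\varepsilon_N$$

have an entrywise positive Gram matrix in $\mathcal M$. By Lemma 4.7(2), the pattern fails for both properties, with ratios of positive determinant.

Conversely, suppose that the pattern fails, and take $Y$ from Lemma 4.7(1). We claim that $Y_{00}\ne0$.

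- In case (a), $Y_{00}$ is a product of two non-zero numbers.
- In case (b), the ratio of the tie satisfies $W\xi_0=W^\top\xi_0=\eta_0$. The skew-symmetric $2\times2$ matrix $W-W^\top$ is then singular, hence zero. A symmetric $2\times2$ matrix of positive determinant is definite, so $Y_{00}=\xi_0^\top W\xi_0\ne0$.
- In case (c), $Y_{00}=\xi_0^\top\xi_0>0$.

Subtract row 0 and column 0 of $Y$ from the rows and columns with index greater than $k$. By (10), the result is $\operatorname{blkdiag}(Y',Y_{00}I_{N-1})$, where $Y'$ is the leading block of $Y$ of order $k+1$. Since $\operatorname{rank}Y\le N$, the block $Y'$ has rank one. Hence $\tau_\alpha=Y_{0\alpha}/Y_{00}$ solves the system.

*Reduction from semidefinite feasibility.* Consider equations $\operatorname{tr}(A_sX)=\gamma_s$ for a $k\times k$ matrix $X\succeq0$. Put $n=k+1$ and

$$X(Y)_{\alpha\beta}=Y_{\alpha\beta}-Y_{\alpha n}-Y_{n\beta}+Y_{nn},\qquad 1\le\alpha,\beta\le k.$$

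Define $\mathcal M$ by $\operatorname{tr}(A_sX(Y))=\gamma_sY_{00}$, and use a fixed tie at every index. If $\nu<\infty$, Lemma 4.7(1) gives a Gram matrix $Y\in\mathcal M$ with $Y_{00}>0$. Then $X(Y)$ is the Gram matrix of the vectors $\xi_\alpha-\xi_n$, and $X(Y)/Y_{00}$ is feasible.

Conversely, let a feasible $X$ be the Gram matrix of $h_1,\dots,h_k$. In one more dimension, choose a unit vector $\xi_0$ orthogonal to them. Put $\xi_\alpha=h_\alpha+t\xi_0$ and $\xi_n=t\xi_0$. The Gram matrix of $\xi_0,\dots,\xi_n$ lies in $\mathcal M$ and is entrywise positive for large $t$. By Lemma 4.7(2), $\nu<\infty$.

*Reduction to semidefinite feasibility.* Start from $\mathcal K'=\mathcal K$. Call a variable $\ell$ *forced* if $\ell(Z)=0$ for every $Z$ with columns in $\mathcal K'$ and with all $\pi_i(Z)=0$. In a rational basis of $\mathcal K'$, let $Q_i$ represent $\pi_i$ and let the vector $h$ represent $\ell$. Then $\ell$ is forced exactly when the system

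$$X\succeq0,\qquad \operatorname{tr}(Q_iX)=0\ \ (1\le i\le m),\qquad h^\top Xh=1$$

is infeasible. While a forced variable has an unforced partner, set that partner to zero in $\mathcal K'$. This takes at most $2|\mathbb B|$ steps and keeps the columns of every admissible matrix in $\mathcal K'$.

If all target variables are forced at the end, there is no witness. Otherwise, choose for each unforced variable a matrix $Z$ showing that it is unforced, and place these matrices side by side. In the result all $\pi_i$ vanish, and exactly the forced variables are zero. It is therefore a witness. ∎

## 5 Main practical result

The proof of part (ii) gives a check that can be run before any modulating function has been chosen. Algorithm 1 either certifies the pattern or returns ratios at which it fails.

---

**Algorithm 1**

**Input:** a pattern with rational fixed ratios and no odd loop; a dimension $N\ge2$; the target variables

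1. $\mathcal K'\leftarrow\mathcal K$
2. **while** a variable vanishes on $\mathcal K'$ and has a partner $\ell$ that does not **do** $\mathcal K'\leftarrow\mathcal K'\cap\{\ell=0\}$
3. **if** all target variables vanish on $\mathcal K'$ **then return** "no failure in any dimension"
4. divide the variables into two kinds by Lemma 4.4
5. choose $z_1,z_2$ as in (7), and set $Z\leftarrow(z_1\ z_2\ 0\ \cdots\ 0)$
6. compute $W_1,\dots,W_m$ from $Z$ by Lemma 4.2
7. **return** these ratios and the idle solution $Z$

---

Line 5 can be carried out deterministically. If $h_1,\dots,h_k$ is a basis of a non-zero $\mathcal K_p$, try $z_p=\sum_s t^{s-1}h_s$ for $t=1,\dots,2k|\mathbb B|$. Each variable that does not vanish on $\mathcal K_p$ excludes at most $k-1$ values of $t$. The running time is therefore polynomial in $N$ and the size of the pattern. For $N=1$, or in the presence of odd loops, a certificate returned in line 3 remains valid.

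## 6 Academic example

Take two 1-junctions with flows $\varphi_1,\varphi_2$, each carrying a storage. For $i=1,2$, attach both bonds of a modulated gyrator with ratio $W_i$ to junction $i$. A third modulated gyrator leads from junction 1 to junction 2. The effort balances give

$$\Omega\,\dot x=-\nabla H,\qquad \Omega=\begin{pmatrix}W_1-W_1^\top&W_3\\-W_3^\top&W_2-W_2^\top\end{pmatrix}.$$

For $N=1$ we have $\det\Omega=W_3^2\ne0$. So the single-bond graph is regular for every modulation.

Write $e_i,e_i'$ for the efforts on the incoming and outgoing bonds of gyrator $i$. On $\mathcal K$, the flows $\varphi_1,\varphi_2$ are free, and

$$e_1'=e_1+e_3,\qquad e_2=e_2'+e_3'. \tag{11}$$

No variable at a gyrator vanishes on $\mathcal K$, so Rule 1 does not apply. Theorem 3.1(ii) gives $\nu=2$. A witness of the form (7) has $\varphi_1=\varphi_2=\varepsilon_1$ and belongs to the ratios

$$W_1=W_2^\top=\begin{pmatrix}0&2\\1&0\end{pmatrix},\qquad W_3=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

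Indeed, $\Omega$ then annihilates $(\varepsilon_1,\varepsilon_1)$.

Now add a resistor to junction 1, so that $\varphi_1=0$ on $\mathcal K$. Rule 1 gives $e_1=e_1'=e_3'=0$, and (11) gives $e_3=0$. Rule 1 then gives $\varphi_2=0$, and finally $e_2=e_2'=0$. All variables vanish. With this one resistor, the PHS

$$\dot x=-\big(\Omega+\operatorname{blkdiag}(D^{-1},0)\big)^{-1}\nabla H$$

exists and has smooth matrices for every modulation in every dimension.

## 7 Conclusion

Under Assumptions 2.1 and 2.2, a bond graph has an explicit PHS for all modulations exactly when its bond dimension lies below a critical value. A finite critical value is at most about $\sqrt{2m}$, with the sharp bound (5). Without odd loops, Algorithm 1 decides the question for all $N\ge2$, whereas the single-bond problem is $\exists\mathbb R$-complete.

The necessity statements use the independence of the ratios. If the ratios are coupled, or confined to a subset such as the rotations, then the conditions remain sufficient but need not be necessary. We also leave open which patterns that are explicit but not regular give continuous matrices in (3) for every modulation.

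## Appendix A: Known results

**Fact A.1** (composition of Dirac structures [3,22]). Fix all ratios. Let $\mathcal D$ be the set of exterior variables $(v,w,f_{\rm R},e_{\rm R})$ that extend to a solution of the equations of the interior elements. Then $\mathcal D=\mathcal D^\perp$ with respect to the non-degenerate symmetric form

$$w^\top v'+v^\top w'-e_{\rm R}^\top f_{\rm R}'-f_{\rm R}^\top e_{\rm R}' .$$

**Fact A.2** (semidefinite alternative; cf. [15]). If a linear space of real symmetric matrices contains no non-zero positive semi-definite matrix, then there is an $X\succ0$ with $\operatorname{tr}(QX)=0$ for all $Q$ in the space. This follows by strictly separating the space from the compact convex set $\{Q\succeq0:\operatorname{tr}Q=1\}$.

**Fact A.3** ([23]). The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to deciding existential sentences over the ordered field of real numbers. It contains NP. Deciding whether finitely many rational polynomials of degree at most two have a common real zero is $\exists\mathbb R$-complete.

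*Semidefinite feasibility* is the problem of deciding, for rational symmetric matrices $A_s$ and rational numbers $\gamma_s$, whether some real $X\succeq0$ satisfies $\operatorname{tr}(A_sX)=\gamma_s$ for all $s$.
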